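\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm}
\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Singular Cointegrated Factors, Generic Fundamentalness, and the Size of the Cross-Section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Barigozzi, Lippi and Luciani show that $r$ cointegrated factors driven by $q<r$ shocks generically have a finite Error Correction representation, and that the shocks are generically fundamental. The present paper determines how many observable variables are needed to recover the shocks at a \emph{typical} parameter. The entries of the moving-average matrix are drawn as independent centered Gaussian polynomials of fixed degree, subject to a given cointegration rank. Loadings, autoregressive polynomial and idiosyncratic spectra obey two-sided bounds that are polynomial in $r$. With probability $1-O(1/r)$, the required number is $n_*=\exp\{\Gamma/(r-q)\}$ up to powers of $r$, where $\Gamma$ is explicit and of order $q$. For i.i.d.\ coefficients, degree $s$ and no transitory shocks, $n_*=(s+1)^{q/(r-q)}$. If $q\to\infty$ and $r-q=o(q/\log q)$, then $n_*^{1+\varepsilon}$ variables suffice, whereas every one-sided linear filter of $n_*^{1-\varepsilon}$ differenced variables misses a fixed fraction of the variance of the shocks, even with known parameters. Yet polynomially many variables suffice if future observations are used, and the parameter lies at inverse-polynomial distance, or more, from every non-fundamental one.
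\end{abstract}

\section{Introduction}

Structural analysis with Large-Dimensional Dynamic Factor Models rests on the premise that a wide panel reveals shocks which a handful of series would hide (Stock and Watson, 2005; Forni et al., 2009). The theoretical support for this premise is a genericity theorem about the factors, that is, about an infinitely wide panel. Here we compute how wide the panel has to be when the parameters are drawn at random.

In the non-stationary model of Barigozzi, Lippi and Luciani (2015), henceforth BLL, the $n$ observable variables and the $r$ factors satisfy
\begin{equation}\label{model}
\mbf x_t=\bm\Lambda\mbf F_t+\bm\epsilon_t,\qquad
(1-L)\mbf F_t=\mbf S(L)^{-1}\mbf C(L)\mbf u_t=\mbf U(L)\mbf u_t .
\end{equation}
The vector $\mbf u_t$ contains $q<r$ common shocks and $\bm\epsilon_t$ is idiosyncratic. The factors have cointegration rank $c=r-q+d$, where $0\le d<q$ is the number of transitory shocks. Building on Anderson and Deistler (2008), BLL prove that for generic parameters there is a Vector Error Correction Mechanism (VECM) of finite degree,
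\begin{equation}\label{vecm}
\mbf A(L)(1-L)\mbf F_t+\bm\alpha\bm\beta'\mbf F_{t-1}=\mbf h+\mbf C(0)\mbf u_t ,
\end{equation}
and that $\mbf u_t$ is fundamental for $(1-L)\mbf F_t$. A single factor in excess of the number of shocks is enough. See Deistler and Wagner (2017) for related representation theory, Forni et al.\ (2015, 2020) and Barigozzi et al.\ (2021) for methods that exploit singularity, and Lippi et al.\ (2022) for a survey. In this literature $r$ and $q$ are fixed while $n\to\infty$.

An example of BLL suggests what might go wrong for finite $n$. If $(1-L)F_{1t}=(1+aL)u_t$ and $(1-L)F_{2t}=(1+bL)u_t$, then
$$u_t=\frac{b(1-L)F_{1t}-a(1-L)F_{2t}}{b-a}.$$
Errors in the factors are magnified when $a$ is close to $b$, that is, near the exceptional set. One might conclude that genericity can be upgraded to a quantitative statement by removing a thin neighborhood of that set. We show that it cannot. When $r-q$ is small relative to $q$, most parameters keep away from the non-fundamental ones and nevertheless magnify errors exponentially in $q/(r-q)$.

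Precisely, let the entries of $\mbf C(L)$ be independent centered Gaussian polynomials of fixed degree (Definition \ref{gauss}), and let the rest of the model obey two-sided bounds with a constant $K$ (Assumption \ref{ass}). With probability $1-O(1/r)$, the number of variables needed to recover $\mbf u_t$ from present and past observations is
$$n_*=\exp\{\Gamma/(r-q)\},$$
up to a power of $Kr$. The constant $\Gamma$ is given by a formula and is of order $q$. Both the lower and the upper bound hold for all $r>q>d\ge0$, with $I(0)$ or $I(1)$ idiosyncratic components.

The closest results known to us come from other fields. Treil (2004) constructs analytic $(q+1)\times q$ matrices that are well conditioned at each point of the unit disc, but whose analytic left inverses are all exponentially large in $q$. These are specially built examples. In control theory, Pasqualetti et al.\ (2014) and Olshevsky (2016) prove, under conditions on the spectrum, lower bounds on control energy that are exponential in the ratio of states to inputs. Yan et al.\ (2015) obtain this scaling for networks by approximations and simulations. Our contribution is to prove that the phenomenon is typical for tall polynomial matrices, to find the exact exponent by a matching upper bound for every $r-q$, and to show that below the threshold it affects a fixed fraction of the total variance of the shocks.

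Section \ref{sec2} recalls the result of BLL and introduces the Gaussian families. Section \ref{sec3} starts from a determinant inequality, which is already informative with four shocks, five factors and some hundreds of variables, and then proves the main result. Section \ref{sec4} draws the consequence for impulse-response functions based on innovations. Section \ref{sec5} sums up. The probabilistic estimates and the construction behind the upper bound are in the Appendix.

\section{Generic and typical singular factors}\label{sec2}

Throughout, $m=r-q\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $^*$ for the conjugate transpose. Spectral densities are multiplied by $2\pi$ and regarded as functions of $z=e^{-i\theta}$. For $|z_0|<1$, the Poisson average of a function on the unit circle is
$$\av{\varphi}_{z_0}=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{i\theta})\,\frac{1-|z_0|^2}{|e^{i\theta}-z_0|^2}\,d\theta .$$
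If a polynomial $\varphi$ has no zeros in $|z|<1$, then $\av{\log|\varphi|}_{z_0}=\log|\varphi(z_0)|$.

\subsection{The factors are observed}

Let $\mbf u_t$ be an orthonormal white noise. BLL fix the cointegration rank through the parameterization
$$\mbf C(z)=\bm\xi\bm\eta'+(1-z)\mbf D+(1-z)^2\mbf E(z),$$
where $\bm\xi$ and $\bm\eta$ have $q-d$ columns. Let $s\ge2$ be the degree of $\mbf C(z)$. Only the product $\bm\xi\bm\eta'$ matters, so after a rotation of $\mbf u_t$ we may take $\bm\eta'=(\mbf I_{q-d}\ \ \mbf 0)$. Then
\begin{equation}\label{CG}
\mbf C(z)=\mbf G(z)\bm\Delta(z),\qquad
\bm\Delta(z)=\begin{pmatrix}\mbf I_{q-d}&\mbf 0\\ \mbf 0&(1-z)\mbf I_d\end{pmatrix}.
\end{equation}
The first $q-d$ columns of $\mbf G(z)$ correspond to the permanent shocks and are arbitrary polynomials of degree at most $s$. The last $d$ correspond to the transitory shocks and are arbitrary polynomials of degree at most $s-1$. The map from $(\bm\xi,\mbf D,\mbf E)$ to $\mbf G$ is a linear bijection. In this notation, Propositions 2--4 of BLL read as follows.

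\begin{prop}\label{bll}\textbf{(Barigozzi, Lippi and Luciani)}
Let $\mbf S(z)$ be an $r\times r$ polynomial with $\mbf S(0)=\mbf I_r$ and $\det\mbf S(z)\ne0$ for $|z|\le1$. Generically $\mbf G(z)$ is zeroless, i.e.\ has rank $q$ for all $z\in\mathbb C$. In that case $\mbf F_t$ can be chosen to satisfy a finite-degree VECM \eqref{vecm} with $c$ error terms, and $\mbf u_t$ is fundamental for $(1-L)\mbf F_t$.
\end{prop}

\subsection{Only the variables $x_{it}$ are observed}

\begin{assumption}\label{ass}
For some $K\ge2$:
\begin{enumerate}
\item[(a)] $K^{-1}n\,\mbf I_r\le\bm\Lambda'\bm\Lambda\le Kn\,\mbf I_r$.
\item[(b)] $(1-L)\bm\epsilon_t$ is weakly stationary with zero mean and is orthogonal to $\mbf u_t$ at all leads and lags. Its spectral density satisfies $K^{-1}|1-z|^2\mbf I_n\le\bm\Sigma(z)\le K\mbf I_n$.
\item[(c)] $\|\mbf S(z)\|\le K$ and $\|\mbf S(z)^{-1}\|\le K$ for $|z|\le1$.
\end{enumerate}
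\end{assumption}

\begin{definition}\textbf{(Deficiency)}
Let $\mathcal H_t$ be the closed linear span of the coordinates of $(1-L)\mbf x_{t-j}$, $j\ge0$. The deficiency of the panel is the covariance matrix $\bm\Omega$ of $\mbf u_t-\mathrm{Proj}(\mbf u_t\mid\mathcal H_t)$.
\end{definition}

We add three comments.
\begin{enumerate}
\item[C1.] We have $\mbf 0\le\bm\Omega\le\mbf I_q$. The diagonal entries are the deficiency measures of Forni et al.\ (2019), and $\tr\bm\Omega/q$ is the fraction of the variance of the shocks that is lost. The projection uses the true parameters and the infinite past. If the processes are jointly Gaussian, no nonlinear function of the same data does better.
\item[C2.] Let $\zeta_t=\bm\varphi(L)\mbf x_t$, with $\bm\varphi$ a polynomial, be weakly stationary with a spectral density. Then $\zeta_t-\E\zeta_t$ is the mean-square limit of $\zeta_t-k^{-1}\sum_{j=1}^k\zeta_{t-j}$, and so belongs to $\mathcal H_t$. A lower bound on $\bm\Omega$ therefore applies to such residuals of any VAR or VECM, whatever its degree and its number of error terms.
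\item[C3.] Condition (b) admits white noises, random walks and mixtures of the two. The constant $K$ may grow with $r$, so that the variables can be rescaled to unit variance. With $\bm\Lambda^+=(\bm\Lambda'\bm\Lambda)^{-1}\bm\Lambda'$ and $\hat{\mbf F}_t=\bm\Lambda^+\mbf x_t$, the error $(1-L)(\hat{\mbf F}_t-\mbf F_t)$ has spectral density at most $(K^2/n)\mbf I_r$. Thus the differenced factors themselves are easy to recover.
\end{enumerate}

\subsection{Gaussian families}

\begin{definition}\label{gauss}\textbf{(Gaussian family with cointegration rank $c$)}
Fix $s\ge2$ and two random real polynomials $g_P$ and $g_T$, of degrees $s$ and $s-1$, whose coefficient vectors are centered Gaussian with non-singular covariance matrices. In a Gaussian family the entries of $\mbf G(z)$ are independent. Those in the first $q-d$ columns are distributed as $g_P$, the others as $g_T$. Put $v_P(z)=\E|g_P(z)|^2$, $v_T(z)=\E|g_T(z)|^2$, $V=v_P^{\,q-d}v_T^{\,d}$, and
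\begin{equation}\label{nstar}
\Gamma=\max_{|z|<1}\big\{\av{\log V}_z-\log V(z)\big\},\qquad n_*=e^{\Gamma/m}.
\end{equation}
We call $n_*$ the critical cross-section.
\end{definition}

The matrix $\mbf G$ is drawn once, and $\bm\Omega$ is computed given $\mbf G$. The letter $\kappa$ denotes positive constants that depend only on the distributions of $g_P$ and $g_T$, and may change from one occurrence to the next. Since $r\ge2$, constant factors can be absorbed into $r^\kappa$.

\begin{enumerate}
\item[C4.] Almost surely Proposition \ref{bll} applies. Indeed, the determinant of the first $q$ rows of $\mbf G$ almost surely has simple zeros, because its leading coefficient and its discriminant are non-zero polynomials in the parameters (consider diagonal matrices). At each zero the kernel of those rows is a line, and almost surely the next row does not annihilate it.
\item[C5.] Let $v$ be $v_P$ or $v_T$. Then $v=|\bm\varphi|^2$, where $\bm\varphi(z)$ is an invertible matrix times $(1,z,\ldots)'$. As $\bm\varphi$ and its derivative are everywhere linearly independent, $\log v$ is smooth and strictly subharmonic. Hence $\av{\log v}_z-\log v(z)$ is positive for $|z|<1$ and tends to zero as $|z|\to1$. It follows that
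\begin{equation}\label{Gq}
q/\kappa\le\Gamma\le\kappa q,
\end{equation}
and that the maximum in \eqref{nstar} is attained at a point $z_0$ with $1-|z_0|\ge1/\kappa$.
\item[C6.] Independent standard normal coefficients in $\bm\xi$, $\mbf D$ and $\mbf E(z)$ give a Gaussian family. So do independent standard normal coefficients in $\mbf G(z)$. In the latter case $V$ is constant on the circle and smallest at zero, so that
$$n_*=\big[(s+1)^{q-d}s^d\big]^{1/(r-q)}.$$
\end{enumerate}

\section{Recovering the shocks from $n$ variables}\label{sec3}

\subsection{A determinant inequality}

Let $\mbf C(z)$ be any real $r\times q$ polynomial with rank $q$ at a point $|z_0|<1$, and set
$$J(z_0)=\av{\log\det\mbf C^*\mbf C}_{z_0}-\log\det\mbf C(z_0)^*\mbf C(z_0).$$
For a square matrix, Jensen's formula shows that $J$ vanishes exactly when the shocks are fundamental. A tall matrix can be zeroless and still have a large $J$. The next result shows that only the $m$ extra dimensions can offset $J$, each by at most the logarithm of a signal-to-noise ratio. It is a consequence of the Kolmogorov--Szeg\H o formula, in the spirit of the integral constraints of feedback theory (Freudenberg and Looze, 1985).

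Consider the auxiliary process
\begin{equation}\label{y}
\mbf y_t=\mbf C(L)\mbf u_t+\sigma a(L)\mbf e_t ,
\end{equation}
where $\sigma>0$, $a(z)$ is either $1$ or $1-z$, and $\mbf e_t$ is an orthonormal white noise orthogonal to $\mbf u_t$ at all leads and lags. Its spectral density is $\mbf f=\mbf C\mbf C^*+\sigma^2|a|^2\mbf I_r$. Let $\bar f$ be the maximum of $\|\mbf f\|$, and let $\bm\Omega_y$ be the error covariance of the projection of $\mbf u_t$ on $\mbf y_t,\mbf y_{t-1},\ldots$ Let $\mbf C_\perp$ be an $r\times m$ matrix with orthonormal columns and $\mbf C_\perp^*\mbf C(z_0)=\mbf 0$.

\begin{prop}\label{det}
There is a Hermitian $q\times q$ matrix $\mbf R$, equal to $\mbf I_q-\bm\Omega_y$ when $z_0=0$, such that
\begin{gather}
\bar f^{-1}\mbf C(z_0)^*\mbf C(z_0)\le\mbf R\le\mbf I_q,\qquad
\bm\Omega_y\ge\frac{1-|z_0|}{1+|z_0|}(\mbf I_q-\mbf R),\label{R1}\\
-\log\det\mbf R\ \ge\ J(z_0)-\log\det\left(\frac{\mbf C_\perp^*\av{\mbf f}_{z_0}\mbf C_\perp}{\sigma^2|a(z_0)|^2}\right).\label{R2}
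\end{gather}
\end{prop}

\begin{proof}
By spectral factorization (Rozanov, 1967), $\mbf f=\mbf W\mbf W^*$ on the circle, where $\mbf W$ is a real $r\times r$ polynomial with $\det\mbf W(z)\neq0$ for $|z|<1$. Moreover $\mbf y_t=\mbf W(L)\mbf w_t$, with $\mbf w_t$ orthonormal and fundamental. The rational matrix $\bm\Psi=\mbf W^{-1}\mbf C$ has no poles in $|z|<1$. Since $\mbf C\mbf C^*\le\mbf f$, we have $\|\bm\Psi\|\le1$ on the circle, and hence in the disc. Put $\mbf R=\bm\Psi(z_0)^*\bm\Psi(z_0)\le\mbf I_q$.

The vector $\mbf u_t$ is orthogonal to the past of $\mbf y_t$, and $\mbf C(0)=\E\mbf y_t\mbf u_t'=\mbf W(0)\E\mbf w_t\mbf u_t'$. Its projection is therefore $\bm\Psi(0)'\mbf w_t$, and $\bm\Omega_y=\mbf I_q-\bm\Psi(0)'\bm\Psi(0)$.

Let $\mbf H=\mbf W(z_0)\mbf W(z_0)^*$. Because $\mbf W(z_0)=\av{\mbf W}_{z_0}$, Jensen's inequality gives $\mbf H\le\av{\mbf f}_{z_0}\le\bar f\,\mbf I_r$. As $\mbf R=\mbf C(z_0)^*\mbf H^{-1}\mbf C(z_0)$, the first part of \eqref{R1} follows.

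For the second part, take a unit vector $\mbf b\in\mathbb C^q$ and put $\rho=|\bm\Psi(0)\mbf b|$. The case $\rho=0$ is trivial. Otherwise let $\varphi(z)=(\bm\Psi(0)\mbf b)^*\bm\Psi(z)\mbf b/\rho$, so that $\varphi(0)=\rho$ and $|\varphi|\le|\bm\Psi\mbf b|\le1$. If $\rho=1$ then $\varphi\equiv1$, and both quadratic forms vanish at $\mbf b$. If $\rho<1$, Schwarz's lemma gives $\varphi(z_0)=(\rho+\psi)/(1+\rho\psi)$ with $|\psi|\le|z_0|$. Then
$$1-|\bm\Psi(z_0)\mbf b|^2\le1-|\varphi(z_0)|^2=\frac{(1-\rho^2)(1-|\psi|^2)}{|1+\rho\psi|^2}\le\frac{1+|z_0|}{1-|z_0|}\,\mbf b^*\bm\Omega_y\mbf b .$$

Lastly, Jacobi's identity for complementary minors gives
$$\det\mbf R=\det\big(\mbf C(z_0)^*\mbf C(z_0)\big)\,\frac{\det(\mbf C_\perp^*\mbf H\mbf C_\perp)}{\det\mbf H}.$$
On the circle $\det\mbf f\ge(\sigma^2|a|^2)^m\det\mbf C^*\mbf C$. Neither $\det\mbf W$ nor $a$ vanishes in the open disc, so
$$\log\det\mbf H=\av{\log\det\mbf f}_{z_0}\ge m\log\big(\sigma^2|a(z_0)|^2\big)+\av{\log\det\mbf C^*\mbf C}_{z_0}.$$
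Together with $\mbf H\le\av{\mbf f}_{z_0}$, this yields \eqref{R2}.
\end{proof}

A first application involves no unspecified constants. The scaling is such that the differenced common and idiosyncratic components have the same variance on average.

\begin{prop}\label{small}
Let $\mbf S=\mbf I_r$ and $\bm\Lambda'\bm\Lambda=(n/r)\mbf I_r$, and let $(1-L)\bm\epsilon_t$ be an orthonormal white noise orthogonal to the common shocks. Let $\mbf C(z)=\sum_{j=0}^s\mbf C_jz^j$ have independent centered normal coefficients with variance $1/(q(s+1))$. Then, averaging over $\mbf C$,
\begin{equation}\label{smalleq}
\exp\Big\{\frac1q\,\E\log\det(\mbf I_q-\bm\Omega)\Big\}\le\frac{(1+n/r)^{(r-q)/q}}{s+1}.
\end{equation}
\end{prop}

\begin{proof}
Here $(1-L)\hat{\mbf F}_t$ has the form \eqref{y} with $a=1$ and $\sigma^2=r/n$. The remaining $n-r$ directions of $(1-L)\mbf x_t$ are orthogonal to it and to $\mbf u_t$ at all leads and lags, so $\bm\Omega=\bm\Omega_y$. Apply \eqref{R2} with $z_0=0$. As $\mbf C_\perp$ depends only on $\mbf C_0$,
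$$\E\,\mbf C_\perp^*\av{\mbf f}_0\mbf C_\perp=\Big(\frac{s}{s+1}+\sigma^2\Big)\mbf I_m .$$
By concavity, the last log-determinant in \eqref{R2} has mean at most $m\log(1+n/r)$. Lemma \ref{moments}(i) in the Appendix gives $\E J(0)\ge\av{\log V}_0-\log V(0)=q\log(s+1)$.
\end{proof}

The left side of \eqref{smalleq} is a geometric mean of the squared canonical correlations between $\mbf u_t$ and $\mathcal H_t$. It would equal one if the factors were observed. With $q=4$, $r=5$, $s=8$ and $n=200$ it is below $0.29$, and the bound stays below one for all $n<32800$. For the same $q$, $s$ and $n=200$, the bound is about $0.65$ when $r=6$ and is uninformative when $r=8$.

\subsection{The critical cross-section}

Proposition \ref{det} controls only the sum of what the $m$ extra dimensions contribute. It is sharp only if they share the burden equally. The following statement, proved in the Appendix, shows that in a Gaussian family they do.

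\begin{prop}\label{inverse}
In a Gaussian family, with probability at least $1-\kappa/r$:
\begin{enumerate}
\item[(i)] For $|z|\le1$, all singular values of $\mbf G(z)$ lie between $r^{-\kappa}$ and $\kappa\sqrt r$.
\item[(ii)] There is a real rational $q\times r$ matrix $\mbf N(z)$, without poles in $|z|\le1$, such that $\mbf N(z)\mbf G(z)=\mbf I_q$ and $\|\mbf N(z)\|^2\le r^\kappa n_*$ for $|z|\le1$.
\end{enumerate}
\end{prop}

By (i), fundamentalness survives every perturbation of $\mbf G$ that is smaller than $r^{-\kappa}$ on the disc. We can now state the main result.

\begin{prop}\label{main}\textbf{(Critical cross-section)}
In a Gaussian family with $r>q>d\ge0$, with probability at least $1-\kappa/r$, the following hold simultaneously for all $n$, $K$, $\bm\Lambda$, $\mbf S$ and $\bm\epsilon_t$ that satisfy Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] The total deficiency $\tau=\tr\bm\Omega$ satisfies
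$$\tau\log\frac{er}{\tau}\ \ge\ \frac{r-q}{\kappa}\,\log\frac{n_*}{(Kr)^\kappa\,n}.$$
\item[(ii)] $\|\bm\Omega\|\le(Kr)^\kappa\sqrt{n_*/n}$.
\item[(iii)] If $\mbf u_t$ is projected on past, present and future values of $(1-L)\mbf x_t$, the error covariance has norm at most $(Kr)^\kappa/\sqrt n$.
\end{enumerate}
\end{prop}

In particular, for a suitable $\kappa$, we have $\tr\bm\Omega\ge1/\kappa$ when $n\le(Kr)^{-\kappa}n_*$, and $\tr\bm\Omega\le1/r$ when $n\ge(Kr)^\kappa n_*$.

\begin{proof}
(i) We first compare the panel with \eqref{y}, taking $a=1-z$ and $\sigma^2=1/(K^4n)$. Let $\mbf b\in\mathbb R^q$, let $\bm\varphi$ be a real $1\times n$ polynomial, and put $\bm\psi=\bm\varphi\bm\Lambda\mbf S^{-1}$. The filter $\bm\psi$ is one-sided and $|\bm\psi|^2\le K^3n|\bm\varphi|^2$ on the circle. Hence
\begin{align*}
\E\big(\mbf b'\mbf u_t-\bm\varphi(L)(1-L)\mbf x_t\big)^2
&=\av{|\mbf b'-\bm\psi\mbf C|^2}_0+\av{\bm\varphi\bm\Sigma\bm\varphi^*}_0\\
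&\ge\av{|\mbf b'-\bm\psi\mbf C|^2}_0+\sigma^2\av{|a\bm\psi|^2}_0
=\E\big(\mbf b'\mbf u_t-\bm\psi(L)\mbf y_t\big)^2 .
\end{align*}
Taking the infimum over $\bm\varphi$ gives $\bm\Omega\ge\bm\Omega_y$.

Let $z_0$ be the maximizer in comment C5, and define
\begin{equation}\label{Y}
Y(z)=\frac{m!}{r!}\,\frac{\det\mbf G(z)^*\mbf G(z)}{V(z)} .
\end{equation}
The factor $|1-z|^{2d}$ coming from \eqref{CG} contributes nothing to $J$, so $J(z_0)=\Gamma+\av{\log Y}_{z_0}-\log Y(z_0)$. By Lemma \ref{moments}(i) and Markov's inequality, with probability at least $1-2/r$ we have $Y(z_0)\le r$ and $\av{Y^{-1/4}}_{z_0}\le r^\kappa$. Jensen's inequality then gives $J(z_0)\ge\Gamma-\kappa\log r$. Moreover $\bar f\le\kappa r$, by Proposition \ref{inverse}(i). Thus \eqref{R2} yields
\begin{equation}\label{low}
-\log\det\mbf R\ \ge\ \Gamma-\kappa\log r-m\log(\kappa rK^4n)\ \ge\ m\log\frac{n_*}{(Kr)^\kappa n}.
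\end{equation}

It remains to pass from the determinant to the trace. Let $\mu_j$ and $\lambda_j$ be the eigenvalues of $\mbf R$ and of $\mbf G(z_0)^*\mbf G(z_0)$, in increasing order. By \eqref{R1} and $1-|z_0|\ge1/\kappa$,
$$\mu_j\ge\frac{\lambda_j}{\kappa r},\qquad\sum_j(1-\mu_j)\le\kappa\tau .$$
So the number $k$ of eigenvalues $\mu_j<1/2$ is at most $\min(\kappa\tau,r)$. For the other eigenvalues $-\log\mu_j\le2(1-\mu_j)$. Put $h(x)=x\log(er/x)$, with $h(0)=0$. By Lemma \ref{moments}(iii), with probability at least $1-1/r$,
$$-\log\det\mbf R\le\kappa\tau+\sum_{j\le k}\log\frac{\kappa r}{\lambda_j}\le\kappa\tau+\kappa h(k)\le\kappa h(\tau).$$
The last step holds because $h$ is increasing and concave on $[0,r]$, with $h(x)\ge x$. Combining this with \eqref{low} proves (i). All the events used depend on $\mbf G$ alone.

(ii) With $\mbf N$ as in Proposition \ref{inverse}(ii),
$$\mbf N(L)\mbf S(L)(1-L)\hat{\mbf F}_t=\bm\Delta(L)\mbf u_t+\bm\zeta_t .$$
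The noise $\bm\zeta_t$ is orthogonal to the shocks. By comment C3, its spectral density is at most $\nu\mbf I_q$, where $\nu=K^4r^\kappa n_*/n$. We may assume $\nu<1$. Put $\rho=1-\sqrt\nu$ and apply $(1-\rho L)^{-1}$ to the last $d$ coordinates. Since
$$1-\frac{1-L}{1-\rho L}=\frac{(1-\rho)L}{1-\rho L},$$
the result belongs to $\mathcal H_t$ and estimates $\mbf u_t$ with error covariance at most
$$\frac{(1-\rho)^2+\nu}{1-\rho^2}\,\mbf I_q\le2\sqrt\nu\,\mbf I_q .$$

(iii) Repeat the argument with the two-sided filter $(\mbf G^*\mbf G)^{-1}\mbf G^*$ in place of $\mbf N$. Its norm on the circle is at most $r^\kappa$, by Proposition \ref{inverse}(i).
\end{proof}

The bound in Proposition \ref{inverse}(ii) is thus sharp up to a power of $r$. Suppose that a left inverse of that kind has squared norm at most $B\ge1$. The proof of (ii), with $K$ fixed and $n$ of order $r^\kappa B$, gives $\tau\le1/r$. Then (i) forces $B\ge r^{-\kappa}n_*$.

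Parts (i) and (iii) separate fundamentalness from recoverability in the sense of Chahrour and Jurado (2022). The panel does contain the shocks, but it discloses them with a delay. When $m$ is small, the powers of $Kr$ become negligible and we obtain a sharp threshold.

\begin{prop}\label{threshold}\textbf{(Sharp threshold)}
Keep $g_P$ and $g_T$ fixed. Let $q\to\infty$ with $r-q=o(q/\log q)$ and $\log K=O(\log q)$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with probability tending to one, every panel satisfying Assumption \ref{ass} has
$$\tr\bm\Omega\ge\delta q\quad\text{if }n\le n_*^{1-\varepsilon},\qquad\qquad
\|\bm\Omega\|\le n_*^{-\varepsilon/4}\quad\text{if }n\ge n_*^{1+\varepsilon}.$$
\end{prop}

\begin{proof}
By \eqref{Gq}, $\log(Kr)=o(\log n_*)$. If $n\le n_*^{1-\varepsilon}$, the right side in Proposition \ref{main}(i) is eventually at least $\varepsilon q/\kappa$. Since $r/q\to1$ and $x\log(e/x)\to0$ as $x\to0$, the ratio $\tau/q$ is bounded away from zero. The second statement follows from Proposition \ref{main}(ii).
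\end{proof}

In this regime $n_*$ grows faster than every power of $q$. Conversely, $n_*$ is polynomial in $q$ as soon as $r-q$ is at least a constant times $q/\log q$. One extra factor gives generic fundamentalness, but in a Gaussian family the number needed for a panel of polynomial size is of order $q/\log q$.

\section{Impulse-response functions}\label{sec4}

Autoregressive methods take an innovation of the data as their measure of the shocks. Let $\hat{\mbf u}_t\in\mathcal H_t$ be a $q$-dimensional orthonormal white noise, jointly stationary with $\mbf u_t$ and $(1-L)\bm\epsilon_t$. We call it an \emph{innovation shock} if it is orthogonal to $(1-L)\hat{\mbf F}_{t-j}$ for $j\ge1$. The associated responses are
$$\hat{\mbf U}_j=\E\big[(1-L)\hat{\mbf F}_{t+j}\,\hat{\mbf u}_t'\big],\qquad j\ge0 .$$
This covers every identification scheme applied to the population Wold innovations, either of $(1-L)\hat{\mbf F}_t$ or of the whole differenced panel. The true responses are the coefficients $\mbf U_j$ of $\mbf U(z)$ in \eqref{model}.

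\begin{prop}\label{irf}
In the setting of Proposition \ref{threshold}, let $K$ be fixed. There is $\delta'>0$ such that, with probability tending to one, for every panel with $n\le n_*^{1-\varepsilon}$ and every innovation shock,
$$\sum_{j\ge0}\|\hat{\mbf U}_j-\mbf U_j\|_F^2\ \ge\ \delta'\sum_{j\ge0}\|\mbf U_j\|_F^2 .$$
\end{prop}

\begin{proof}
Let $\bm\Phi$ and $\bm\Phi_\epsilon$ be the cross-spectral densities of $\mbf u_t$ and of $\bm\Lambda^+(1-L)\bm\epsilon_t$ with $\hat{\mbf u}_t$. Joint spectral densities are non-negative, so $\|\bm\Phi\|\le1$ and $\|\bm\Phi_\epsilon\|_F\le K\sqrt{q/n}\le K$. By orthogonality to the past, $\hat{\mbf U}=\sum_{j\ge0}\hat{\mbf U}_jz^j$ equals $\mbf U\bm\Phi+\bm\Phi_\epsilon$. With $\mbf Z=\mbf I_q-\bm\Phi$ we thus have $\|\mbf Z\|\le2$ and
$$\mbf U-\hat{\mbf U}=\mbf U\mbf Z-\bm\Phi_\epsilon,\qquad
\delta q\le\tr\bm\Omega\le\E|\mbf u_t-\hat{\mbf u}_t|^2=2\av{\tr\mbf Z}_0 .$$

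Put $\vartheta=\delta/16$. Call a point of the circle good if $|1-z|\ge\vartheta$ and the conclusion of Lemma \ref{moments}(iii) holds at $z$. By Fubini's theorem and Markov's inequality, with probability at least $1-2/(\vartheta r)$ the other points have normalized measure at most $\vartheta$.

At a good point, use that conclusion with $k=\lceil\vartheta q\rceil$. It gives $\lambda_k\ge r\,(k/er)^\kappa$. Hence all but at most $\vartheta q$ singular values of $\mbf U=\mbf S^{-1}\mbf G\bm\Delta$ exceed $\gamma\sqrt r$, where $\gamma>0$ does not depend on $q$. Let $\bm\Pi$ project on the right singular vectors of the exceptional ones. Then
$$|\tr\mbf Z|\le|\tr\bm\Pi\mbf Z|+\sqrt q\,\|(\mbf I_q-\bm\Pi)\mbf Z\|_F\le2\vartheta q+\|\mbf U\mbf Z\|_F/\gamma .$$
At the other points $|\tr\mbf Z|\le2q$. Averaging, $\delta q/2\le4\vartheta q+\av{\|\mbf U\mbf Z\|_F^2}_0^{1/2}/\gamma$. Therefore
$$\av{\|\mbf U-\hat{\mbf U}\|_F^2}_0^{1/2}\ge\gamma\delta q/4-K .$$
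On the other hand $\av{\|\mbf U\|_F^2}_0\le\kappa K^2qr$, by Proposition \ref{inverse}(i). Parseval's identity and $r/q\to1$ complete the proof.
\end{proof}

The error in Proposition \ref{irf} is a population quantity, so a longer sample does not remove it. The proposition makes no claim about methods that fit the moving average directly and treat the shocks as latent.

\section{Summary and conclusions}\label{sec5}

In a Gaussian family the factors almost surely have a finite VECM and fundamental shocks. Under Assumption \ref{ass}, and with high probability, the observable variables approximately inherit fundamentalness at the cross-section $n_*=\exp\{\Gamma/(r-q)\}$ and not before, up to powers of $Kr$. When $r-q=o(q/\log q)$ and $K$ is polynomial in $q$, the threshold is sharp on the logarithmic scale. Below it a fixed fraction of the variance of the shocks is lost and, for fixed $K$, responses based on innovations have a relative error bounded away from zero.

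The theorem of BLL therefore cannot be strengthened to a guarantee that is polynomial in $r$ for all $r>q$, not even for most parameters. What counts as typical depends, of course, on the distribution. Ours is centered and has independent entries, and it does not describe factors that are exact lags of one another. For a specific model, Proposition \ref{det} applies as it stands and requires only the integral $J$ and the covariances of the factors.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, B.~D.~O. and M.~Deistler (2008). Properties of zero-free transfer function matrices. \emph{SICE Journal of Control, Measurement, and System Integration} 1.

Banks, J., A.~Kulkarni, S.~Mukherjee and N.~Srivastava (2021). Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Communications on Pure and Applied Mathematics} 74.

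Barigozzi, M., M.~Lippi and M.~Luciani (2015). Dynamic factor models, cointegration, and error correction mechanisms. arXiv:1510.02399.

Barigozzi, M., M.~Lippi and M.~Luciani (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with $I(1)$ cointegrated factors. \emph{Journal of Econometrics} 221.

Chahrour, R. and K.~Jurado (2022). Recoverability and expectations-driven fluctuations. \emph{Review of Economic Studies} 89.

Davidson, K.~R. and S.~J.~Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland.

Deistler, M. and M.~Wagner (2017). Cointegration in singular ARMA models. \emph{Economics Letters} 155.

Forni, M., L.~Gambetti, M.~Lippi and L.~Sala (2020). Common component structural VARs. CEPR Discussion Paper 15529.

Forni, M., L.~Gambetti and L.~Sala (2019). Structural VARs and noninvertible macroeconomic models. \emph{Journal of Applied Econometrics} 34.

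Forni, M., D.~Giannone, M.~Lippi and L.~Reichlin (2009). Opening the black box: structural factor models with large cross sections. \emph{Econometric Theory} 25.

Forni, M., M.~Hallin, M.~Lippi and P.~Zaffaroni (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. \emph{Journal of Econometrics} 185.

Freudenberg, J.~S. and D.~P.~Looze (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Transactions on Automatic Control} 30.

Lippi, M., M.~Deistler and B.~Anderson (2022). High-dimensional dynamic factor models: a selective survey and lines of future research. arXiv:2202.07745.

Olshevsky, A. (2016). Eigenvalue clustering, control energy, and logarithmic capacity. \emph{Systems \& Control Letters} 96.

Pasqualetti, F., S.~Zampieri and F.~Bullo (2014). Controllability metrics, limitations and algorithms for complex networks. \emph{IEEE Transactions on Control of Network Systems} 1.

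Potapov, V.~P. (1955). The multiplicative structure of $J$-contractive matrix functions. \emph{Trudy Moskovskogo Matematicheskogo Obshchestva} 4.

Rozanov, Yu.~A. (1967). \emph{Stationary Random Processes}. Holden-Day.

Sankar, A., D.~A.~Spielman and S.-H.~Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 28.

Stock, J.~H. and M.~W.~Watson (2005). Implications of dynamic factor models for VAR analysis. NBER Working Paper 11467.

Treil, S. (2004). Lower bounds in the matrix corona theorem and the codimension one conjecture. \emph{Geometric and Functional Analysis} 14.

Yan, G., G.~Tsekenis, B.~Barzel, J.-J.~Slotine, Y.-Y.~Liu and A.-L.~Barab\'asi (2015). Spectrum of controlling and observing complex networks. \emph{Nature Physics} 11.

\endgroup

\appendix
\section{Proofs}

Let $\mbf P(z)$ and $\mbf B(z)$ consist of the first $q$ and the last $m$ rows of $\mbf G(z)$. They are independent. Put
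$$p=\det\mbf P,\qquad\omega=(q!\,V)^{1/2},\qquad X=|p|/\omega ,$$
and recall $Y$ from \eqref{Y}. A dot denotes differentiation with respect to $z$.

\subsection{Gaussian determinants}

\begin{lemma}\label{moments}
Fix $z$ with $|z|\le2$.
\begin{enumerate}
\item[(i)] $\E Y(z)=1$, \ $\E Y(z)^{-1/4}\le r^\kappa$, \ and \ $\E\log Y(z)\ge\E\log Y(0)$.
\item[(ii)] $\E X(z)^2=1$, \ $\E X(z)^{-3/2}\le r^\kappa|\operatorname{Im}z|^{-1/2}$, \ and \ $\E\|\adj\mbf P(z)\|_F^2\le\kappa q^2\omega(z)^2$.
\item[(iii)] With probability at least $1-1/r$, the eigenvalues $\lambda_1\le\cdots\le\lambda_q$ of $\mbf G(z)^*\mbf G(z)$ satisfy
$$\sum_{j\le k}\log\frac r{\lambda_j}\le\kappa\,k\log\frac{er}{k},\qquad k=1,\ldots,q .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mbf g$ be a column of $\mbf G(z)$ or of $\mbf P(z)$, divided by $v_P(z)^{1/2}$ or $v_T(z)^{1/2}$ as appropriate. Both variances lie between $1/\kappa$ and $\kappa$. Diagonalizing the covariance matrix of the real and imaginary parts of an entry, we can write
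$$\mbf g=e^{i\phi}(t_1\mbf g_1+it_2\mbf g_2),\qquad t_1\ge t_2\ge0,\quad t_1^2+t_2^2=1,$$
where $\mbf g_1$ and $\mbf g_2$ are independent real standard normal vectors. The coefficients of an entry have non-singular covariance and the degree is at least one. Hence
$$\kappa\,t_2^2\ge\min_\theta\big\{(\operatorname{Re}e^{i\theta})^2+(\operatorname{Re}e^{i\theta}z)^2\big\}\ge(\operatorname{Im}z)^2/5 .$$

Let $\bm\Pi$ be a fixed complex orthogonal projection of rank $k\ge1$, and let $Q=|\bm\Pi\mbf g|^2$. This is a real quadratic form in $(\mbf g_1,\mbf g_2)$. Its trace is $\E Q=k$, and its eigenvalues lie in $[0,t_1^2]\subseteq[0,1]$. The vector of eigenvalues is therefore a convex combination of vectors with $k$ ones and zeros elsewhere. By convexity,
\begin{equation}\label{convex}
\E\varphi(Q)\le\E\varphi(\chi^2_k)\qquad\text{for }\varphi(x)=x^{-1/4},\ x^{-3/4},\ -\log x .
\end{equation}
For $k\ge2$ and $b\in\{1/4,3/4\}$, Stirling's formula gives $\E(\chi_k^2/k)^{-b}\le1+\kappa/k$. For $k=1$ the form has rank at most two, so one eigenvalue is at least $1/2$ and the other at least $1-t_1^2=t_2^2$. With $Z_1,Z_2$ independent standard normal, integration in $Z_1$ gives
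\begin{equation}\label{one}
\E Q^{-3/4}\le\E(Z_1^2/2+t_2^2Z_2^2)^{-3/4}\le\kappa\,\E|t_2Z_2|^{-1/2}\le\kappa|\operatorname{Im}z|^{-1/2}.
\end{equation}

A Gram determinant is the product of the squared distances of each column from the span of the preceding ones. Thus $Y$ is a product of factors $Q/k$ with $k=r,\ldots,m+1$, and $X^2$ is such a product with $k=q,\ldots,1$. The bounds above hold for each factor conditionally on the preceding columns. Also $\prod_{k\le r}(1+\kappa/k)\le r^\kappa$, and at $z=0$ each $Q$ is exactly $\chi^2_k$. This proves (i) and the first two claims of (ii). The third follows by applying $\E Q=k$ in the same way to each cofactor.

For (iii), put $\mbf H=\mbf G(z)^*\mbf G(z)$, and let $\mbf H_{-I}$ be obtained by deleting the rows and columns in $I$. The $k$-th elementary symmetric function of the eigenvalues of $\mbf H^{-1}$ is the sum of its principal minors of order $k$. So
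$$\prod_{j\le k}\lambda_j^{-1}\le\sum_{|I|=k}\frac{\det\mbf H_{-I}}{\det\mbf H}.$$
Placing the columns in $I$ last, $\det\mbf H/\det\mbf H_{-I}$ is a product of $k$ squared distances, with ranks $m+k,\ldots,m+1$. By \eqref{convex} and the subadditivity of $x^{1/4}$,
$$\E\prod_{j\le k}(r/\lambda_j)^{1/4}\le\binom qk\kappa^k\Big(\frac{r^k}{k!}\Big)^{1/4}\le\kappa^k\Big(\frac{er}k\Big)^{5k/4}.$$
Since $(er/k)^{2k}\ge r^2$, the product exceeds this bound by a factor $(er/k)^{2k}$ with probability at most $r^{-2}$. Sum over $k$ and take logarithms.
\end{proof}

\subsection{The zeros of the square block}

Let $z_1,\ldots,z_\ell$ be the zeros of $p$ in $|z|\le1$, so that $\ell\le sq$. Put $b_j(z)=(z-z_j)/(1-\bar z_jz)$. The next proof measures the set where $X$ is small, as is done for pseudospectra by Banks et al.\ (2021).

\begin{lemma}\label{zeros}
With probability at least $1-\kappa/r$, the matrix $\mbf P$ has the following properties.
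\begin{enumerate}
\item[(i)] $\|\mbf P(z)\|\le\kappa\sqrt r$ for $|z|\le2$, and $\|\mbf P(z)^{-1}\|\le r^\kappa$ for $|z|=1$.
\item[(ii)] The zeros $z_i$ are simple. They are at distance at least $r^{-\kappa}$ from one another and from the unit circle.
\item[(iii)] The residue of $\mbf P^{-1}$ at $z_i$ is $\mbf v_i\mbf l_i$, where $\mbf v_i$ is a unit column and $\mbf l_i$ is a row with $|\mbf l_i|\le r^\kappa$, both real if $z_i$ is real. Moreover $\mbf P(z_i)\mbf v_i=\mbf 0$, $\mbf l_i\mbf P(z_i)=\mbf 0$ and $\mbf l_i\dot{\mbf P}(z_i)\mbf v_i=1$.
\item[(iv)] $\prod_{j\ne i}|b_j(z_i)|\ge r^{-\kappa}e^{-\Gamma/2}$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A standard normal matrix with at most $r$ rows and columns has norm above $3\sqrt r$ with probability at most $e^{-r/2}$ (Davidson and Szarek, 2001). Applied to the $s+1$ coefficient matrices, this gives the first part of (i).

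The function $|\operatorname{Im}z|^{-1/2}$ is integrable both on the disc $|z|\le2$ and on the unit circle. By Lemma \ref{moments}(ii) and Markov's inequality, with probability at least $1-\kappa/r$,
\begin{equation}\label{ints}
\int_{|z|\le2}\Big(X^2+\frac{\|\adj\mbf P\|_F^2}{\omega^2}+X^{-3/2}\Big)\,d\mathrm{Area}+\int_{|z|=1}X^{-3/2}\,|dz|\le r^\kappa .
\end{equation}
On $|z|\le2$ the function $\log\omega$ is Lipschitz with constant $\kappa q$. So $\omega$ varies by at most a factor $\kappa$ on discs of radius $1/(2r)$. Cauchy's estimates on such discs, together with \eqref{ints}, give
\begin{equation}\label{sup}
|p|+|\dot p|+|\ddot p|+\|\adj\mbf P\|\le r^\kappa\omega\qquad\text{for }|z|\le3/2 .
\end{equation}

Let $0<\rho\le1/(2r)$. Suppose that $X\le\rho$ at some point of the circle. By \eqref{sup}, $X\le r^\kappa\rho$ on an arc of length $\rho$. Then \eqref{ints} gives $\rho\cdot\rho^{-3/2}\le r^\kappa$, that is, $\rho\ge r^{-\kappa}$. Suppose next that $|\dot p(z_i)|\le\rho\,\omega(z_i)$. By Taylor's formula and \eqref{sup}, $X\le r^\kappa\rho^2$ on the disc of radius $\rho$ around $z_i$. Then \eqref{ints} gives $\rho^2\cdot\rho^{-3}\le r^\kappa$, and again $\rho\ge r^{-\kappa}$. Consequently
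\begin{equation}\label{inf}
|p|\ge r^{-\kappa}\omega\ \text{ on the circle},\qquad|\dot p(z_i)|\ge r^{-\kappa}\omega(z_i)\ \text{ for all }i .
\end{equation}

The second part of (i) follows from \eqref{sup}, \eqref{inf} and $\mbf P^{-1}=\adj\mbf P/p$. Statement (ii) follows from the same bounds and Taylor's formula. For (iii), note that $\dot p=\tr(\adj\mbf P\cdot\dot{\mbf P})$ does not vanish at $z_i$. So $\adj\mbf P(z_i)$ has rank one, and the residue $\adj\mbf P(z_i)/\dot p(z_i)$ has the stated properties.

Finally write $p=p_o\prod_jb_j$, where the polynomial $p_o$ has no zeros in $|z|\le1$ and $|p_o|=|p|$ on the circle. By \eqref{sup}, $\log|p_o(z_i)|=\av{\log|p|}_{z_i}\le\av{\log\omega}_{z_i}+\kappa\log r$. Therefore
$$\prod_{j\ne i}|b_j(z_i)|=\frac{(1-|z_i|^2)\,|\dot p(z_i)|}{|p_o(z_i)|}\ge r^{-\kappa}\exp\big\{\log\omega(z_i)-\av{\log\omega}_{z_i}\big\}\ge r^{-\kappa}e^{-\Gamma/2}.\qedhere$$
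\end{proof}

\subsection{Proof of Proposition \ref{inverse}}

Condition on a matrix $\mbf P$ with the properties in Lemma \ref{zeros}. As in that lemma, $\|\mbf B(z)\|\le\kappa\sqrt r$ for $|z|\le2$ with probability at least $1-\kappa/r$. This gives the upper bound in Proposition \ref{inverse}(i). If $\ell=0$, then $\mbf N=(\mbf P^{-1}\ \ \mbf 0)$ and the maximum principle give all the rest. Assume $\ell\ge1$.

For any $q\times m$ matrix $\mbf T(z)$, a left inverse of $\mbf G$ is
\begin{equation}\label{N}
\mbf N=\begin{pmatrix}(\mbf I_q-\mbf T\mbf B)\mbf P^{-1}&\ \ \mbf T\end{pmatrix}.
\end{equation}
Put $\mbf h_i=\mbf B(z_i)\mbf v_i\in\mathbb C^m$. If $\mbf T$ has no poles in the closed disc, then by Lemma \ref{zeros}(iii) neither has $\mbf N$, provided that
\begin{equation}\label{interp}
\mbf T(z_i)\mbf h_i=\mbf v_i,\qquad i=1,\ldots,\ell .
\end{equation}
We solve \eqref{interp} by a formula of Lagrange type.

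\medskip\noindent\emph{Step 1: annihilating the other conditions.}
Fix $i$, and let $I$ be the set of indices $j$ with $z_j\notin\{z_i,\bar z_i\}$. Start from $\bm\Theta=\mbf I_m$. For each $j\in I$ in turn, multiply $\bm\Theta$ on the left by the Blaschke--Potapov factor (Potapov, 1955)
$$\mbf I_m-\bm\Pi+b_j(z)\bm\Pi ,$$
where $\bm\Pi$ is the orthogonal projection on the line through $\bm\Theta(z_j)\mbf h_j$. If that vector is zero, use the first coordinate axis. Call the result $\bm\Theta_i$. Then $\|\bm\Theta_i\|\le1$ on the closed disc, $\bm\Theta_i(z_j)\mbf h_j=\mbf 0$ for $j\in I$, and $\det\bm\Theta_i=\prod_{j\in I}b_j$.

The largest singular value of a matrix is at least the geometric mean of its singular values. So Lemma \ref{zeros}(iv) gives
\begin{equation}\label{share}
\|\bm\Theta_i(z_i)\|\ge\big(r^{-\kappa}e^{-\Gamma/2}\big)^{1/m}\ge r^{-\kappa}n_*^{-1/2}.
\end{equation}
This is where the exponent is divided by $m$. Note that $\bm\Theta_i$ depends on $\mbf B$ only through $\mbf h_j$, $j\in I$.

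\medskip\noindent\emph{Step 2: $\mbf h_i$ has a component independent of $\bm\Theta_i$.}
We adapt the leave-one-out argument used for smallest singular values, see Sankar et al.\ (2006). The row $\mbf l_i\mbf P(z)/(z-z_i)$ is a polynomial that respects the degree bounds of the rows of $\mbf B$. Define the real row polynomial
$$\bm\gamma_i(z)=\frac{\mbf l_i\mbf P(z)}{z-z_i}\quad\text{if $z_i$ is real},\qquad
\bm\gamma_i(z)=\frac{\mbf l_i\mbf P(z)}{z-z_i}+\frac{\bar{\mbf l}_i\mbf P(z)}{z-\bar z_i}\quad\text{otherwise}.$$
By Lemma \ref{zeros}(iii), $\bm\gamma_i(z_i)\mbf v_i=1$ and $\bm\gamma_i(z_j)\mbf v_j=0$ for $j\in I$. On $|z|=2$ we have $|\bm\gamma_i|\le r^\kappa$, and so its coefficients are at most $r^\kappa$.

Give the space of such row polynomials the inner product that makes each row of $\mbf B$ a standard normal vector. Its norm is within a factor $\kappa$ of the Euclidean norm of the coefficients. Hence the norm $\varrho_i$ of $\bm\gamma_i$ is at most $r^\kappa$. Projecting each row on $\bm\gamma_i$, we obtain
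$$\mbf B=\mbf B^\circ+\mbf g\,\bm\gamma_i/\varrho_i ,$$
where $\mbf g$ is standard normal in $\mathbb R^m$ and independent of $\mbf B^\circ$. The vectors $\mbf h_j$, $j\in I$, and hence $\bm\Theta_i$, are functions of $\mbf B^\circ$. On the other hand $\mbf h_i=\mbf B^\circ(z_i)\mbf v_i+\mbf g/\varrho_i$.

Let $\mbf o$ be a unit right singular vector for the largest singular value of $\bm\Theta_i(z_i)$, chosen as a function of $\mbf B^\circ$. Given $\mbf B^\circ$, either the real or the imaginary part of $\mbf o^*\mbf g$ is normal with variance at least $1/2$. Thus $|\mbf o^*\mbf h_i|\le r^{-2}/\varrho_i$ has probability at most $2r^{-2}$. Put $\mbf k_i=\bm\Theta_i(z_i)\mbf h_i$, so that $|\mbf k_i|\ge\|\bm\Theta_i(z_i)\|\,|\mbf o^*\mbf h_i|$. Summing over $i\le sq$ and using \eqref{share}, we find that with probability at least $1-2s/r$,
\begin{equation}\label{hk}
|\mbf h_i|\ge r^{-\kappa},\qquad|\mbf k_i|\ge r^{-\kappa}n_*^{-1/2},\qquad i=1,\ldots,\ell .
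\end{equation}

\medskip\noindent\emph{Step 3: the left inverse.}
Let $\phi_i(z)=1$ if $z_i$ is real, and $\phi_i(z)=(z-\bar z_i)/(z_i-\bar z_i)$ otherwise. In the second case $\bar z_i$ is another zero of $p$, so $|\phi_i|\le r^\kappa$ on the disc by Lemma \ref{zeros}(ii). Define
$$\mbf T(z)=\sum_{i=1}^\ell\phi_i(z)\,\frac{\mbf v_i\,\mbf k_i^*\,\bm\Theta_i(z)}{|\mbf k_i|^2}.$$
In $\mbf T(z_j)\mbf h_j$ the term $i=j$ equals $\mbf v_j$. Every other term vanishes, because either $\phi_i(z_j)=0$ or $\bm\Theta_i(z_j)\mbf h_j=\mbf 0$. So \eqref{interp} holds, and \eqref{hk} gives $\|\mbf T\|\le r^\kappa n_*^{1/2}$.

By Lemma \ref{zeros}(i), the matrix \eqref{N} has norm at most $r^\kappa n_*^{1/2}$ on the circle, and hence on the disc. Since $\mbf G$ is real, $\frac12\big(\mbf N(z)+\overline{\mbf N(\bar z)}\big)$ is a real rational left inverse with the same bound. This proves part (ii).

\medskip\noindent\emph{Step 4: the smallest singular value.}
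The function $\mbf P(z)^{-1}-\sum_j\mbf v_j\mbf l_j/(z-z_j)$ has no poles in the closed disc. Its norm is at most $r^\kappa$ on the circle, and hence inside. Let $|z|\le1$ with $p(z)\ne0$, and let $z_i$ be the nearest of $z_1,\ldots,z_\ell$. The others are at distance at least $r^{-\kappa}$ from $z$, so
$$\big\|\mbf P(z)^{-1}-\mbf v_i\mbf l_i/(z-z_i)\big\|\le r^\kappa .$$
Now use \eqref{N} with the constant matrix $\mbf T=\mbf v_i\mbf h_i^*/|\mbf h_i|^2$, whose norm is at most $r^\kappa$ by \eqref{hk}. We have
$$|(\mbf I_q-\mbf T\mbf B(z))\mbf v_i|=|\mbf T(\mbf B(z_i)-\mbf B(z))\mbf v_i|\le r^\kappa|z-z_i| .$$
Hence the numerical matrix $\mbf G(z)$ has a left inverse of norm at most $r^\kappa$, and its smallest singular value is at least $r^{-\kappa}$. By continuity the same holds at the zeros of $p$. This completes part (i). \qed

\end{document}
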